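# Violation Time of Performance Constraints Under Input Saturation: A Model-Free Bidirectional Scheme and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input-saturated prescribed performance schemes enforce a modified constraint, which leaves open how long the original one is violated. We bound this time by that of a clairvoyant controller that keeps an actuator margin $\delta$. The plant is a MIMO system in normal form with $p$ inputs, and only the tracking error is measured. Suppose that the drift is independent of the state and the input matrix is constant, possibly non-square, and unknown except for a bound on its size. Then one continuous controller, built around a single bidirectional scalar, spends at most $O(2^p/\delta)$ times as long outside a band $A\lambda$ as the clairvoyant spends outside the band $\lambda$, up to an initial term. This holds simultaneously for all $\lambda$ above the requested accuracy, and so it also bounds every $L^k$ norm of the error. The widening $A$ is polynomial in $2^p/\delta$ for fixed order. With known actuator directions the time factor is $O(1/\delta)$. For $\delta\le1/(8p)$ and any $A$, no deterministic controller does better than $\Omega(2^p/(p\delta))$ and $\Omega(1/\delta)$, respectively. A global bound with larger constants is proved for unknown contracting nonlinear plants with known coarse bounds. Bounded-input bounded-state stability alone is shown to be insufficient.

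## I. Introduction

Prescribed performance control keeps a tracking error inside a chosen envelope without a plant model [2]. A saturated actuator can make the envelope unattainable, so existing schemes widen it [3], [4] or shift the reference [5]. Ni, Huang, Rovithakis and Yan [1] use one scalar that widens all envelopes during saturation and narrows them when input is left unused. They treat square, bounded-input bounded-state (BIBS) stable plants, under a gain condition involving unknown constants.

Such a mechanism has three purposes: to concede little, to recover quickly, and to tighten when possible. A guarantee on the modified constraint does not measure any of them. In [1] the widening is bounded by the saturation deficiency, which is itself a closed-loop signal. The output-feedback design [6] leaves the a priori computation of its envelope bounds open. The work [7] gives conditions for keeping fixed bounds during a loss of actuation. Competitive control [8] and $\mathcal L_2$ anti-windup [9] do compare with a benchmark, but they use a plant model and a quadratic measure. To our knowledge, no earlier result compares the time spent violating a constraint with the least such time possible.

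We make this comparison for every band at once. Wide bands measure the concession, narrow bands measure the tightening, and the time spent outside them measures the recovery. As in resource augmentation for online algorithms [10], the benchmark knows the plant and the future, but must keep a margin and meet a narrower band. There are three contributions.

*First*, Theorem 1 gives a model-free controller with time factor $O(2^p/\delta)$, or $O(1/\delta)$ when the actuator directions are known. It needs a bound on the size of the error dynamics, but not stability, squareness, definiteness or a smooth reference. If the unknown directions vary, their time scale must be known and limits the bands covered. If the plant depends on its state, the margin is evaluated along the closed-loop solution.

*Second*, Theorem 2 removes that last qualification for contracting plants with known coarse bounds, at the price of larger constants. The benchmark is then any response of the plant that keeps a margin along its own trajectory.

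*Third*, Theorem 3 shows, for small $\delta$ and deterministic controllers, that the factor $1/\delta$ is optimal and that $2^p/\delta$ is optimal up to a factor $p$. It also gives a BIBS plant for which no finite factor is possible for narrow bands.

The design borrows several known devices. The bidirectional scalar comes from [1]. The filter is a vector form of Levant's differentiator [11], analyzed recursively in the spirit of [12], with adaptive clipping of the innovation as in [13], [14]. The gauge $V$ is Korobov's controllability function [15]. The search is a periodic switching function [16], [17], and cycling through candidates goes back to [18]. The new point is that, with suitable scaling and rate limits, an infeasible episode costs time in proportion to its duration, however far the reference strays.

*Notation:* $|\cdot|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, and $\lceil a\rfloor^\gamma=|a|^{\gamma-1}a$. For $z=(z_1,\dots,z_n)$ with $z_i\in\mathbb R^m$, put $\nu_i=n+1-i$ and $\|z\|_h=\max_i|z_i|^{1/\nu_i}$. The measure of $E\cap I$ is $|E|_I$, and $|E|_T=|E|_{[0,T]}$. Let $\chi(s)=\min\{1,\max\{0,2s-1\}\}$. The letters $C,c$ denote positive constants that depend only on $n$ and may change between occurrences.

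## II. Problem Statement

### A. System Description

Consider
$$y^{(n)}=f(x,t)+g(x,t)\operatorname{sat}(u),\qquad x=(y,\dot y,\dots,y^{(n-1)}),\tag{1}$$
with $y\in\mathbb R^m$ and $u\in\mathbb R^p$. The saturation maps onto $U=[-1,1]^p$, its levels being absorbed in the columns of $g$. The unknown $f,g$ are locally bounded, measurable in $t$, and locally Lipschitz in $x$ uniformly on bounded time intervals. Strict-feedback plants take this form when their first $n-1$ equations are smooth with invertible gains. The reference $y_d$ is measurable and locally bounded. The controller measures only $e=y-y_d$.

A *comparison motion* is a function $r$ with locally absolutely continuous $r^{(n-1)}$. It is unknown to the controller and may be chosen in hindsight. Put
$$e_r=r-y_d,\quad z_i=(y-r)^{(i-1)},\quad G(t)=g(x(t),t),\quad w(t)=f(x(t),t)-r^{(n)}(t).$$
Then
$$\dot z_i=z_{i+1}\ \ (i<n),\qquad \dot z_n=G\operatorname{sat}(u)+w,\qquad e=z_1+e_r .\tag{2}$$
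Fix $\delta\in(0,1]$. We say that $r$ *has margin* at time $t$ if $\delta\mathbb B\subset G(t)U+w(t)$. The next two assumptions are imposed on the interval where the solution exists.

*Assumption 1:* $|G(t)v+w(t)|\le1$ for all $v\in U$ and almost all $t$.

*Assumption 2:* One of the following holds.

- **(a) Unknown directions.** For a known $T_g\in(0,\infty]$, $|(G(t)-G(s))v|\le\delta/4$ whenever $|t-s|\le T_g$ and $v\in U$.
- **(b) Known directions.** $G(t)=G_0\operatorname{diag}(\gamma_1(t),\dots,\gamma_p(t))$, where $G_0$ is known and has unit columns, and the $\gamma_j\ge0$ are unknown and measurable. In this case set $T_g=\infty$.

*Remark 1:* Any known bound in Assumption 1 becomes $1$ after rescaling $y$. Suppose that $f,g$ do not depend on $x$, that $|gv|\le1/2$ on $U$, and that $r$ is the response to an input $u_r(t)\in U$. Then $w=-gu_r$, so Assumption 1 holds however large $f$ is. Margin means $gu_r+\delta\mathbb B\subset gU$. The comparison motions thus include the response to every clairvoyant input that leaves this reserve. If $g$ is constant, (a) holds with $T_g=\infty$.

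### B. Control Objective

The user requests an accuracy $\rho(t)>0$, which is continuous and may tend to zero. For an envelope $\psi(t)>0$, define
$$E_\psi=\{t:\ \max\{|e_r(t)|,\rho(t)\}>\psi(t)\ \text{ or $r$ has no margin at }t\}.\tag{3}$$
These are the times at which the benchmark fails, or at which $\psi$ is narrower than requested.

*Control Problem:* Find one controller, independent of $r$ and $\psi$, for which the time spent in $\{|e|>A\psi\}$ is at most $B$ times the measure of $E_\psi$, up to an initial term. Determine how small $B$ can be.

## III. Controller Design

### A. Bidirectional Modification Mechanism

Let $\varepsilon=e-\hat z_1$, and let $\bar\varepsilon$ be its projection onto the ball $\sigma^n\mathbb B$. The filter and the modification signal are
$$\dot{\hat z}_i=\hat z_{i+1}+l_i\,j_i,\qquad j_i=\frac{\bar\varepsilon}{\max\{|\bar\varepsilon|,\rho\}^{i/n}},\qquad i=1,\dots,n,\tag{4}$$
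$$\dot\sigma=-\min\{1,\sigma/\rho^{1/n}\}+\mu\,\chi(|\varepsilon|/\sigma^n).\tag{5}$$
Here $\hat z_{n+1}=0$, $\hat z(0)=0$ and $\sigma(0)=\rho(0)^{1/n}$. The gains $l_i,\mu$ are fixed in Lemma 1.

*Remark 2:* As in [1], one scalar serves all channels and moves in both directions. Here it has the dimension of time, and both of its rates are bounded. An excursion of $y_d$ lasting $\tau$ therefore raises $\sigma$ by at most $\mu\tau$ while it lasts, whatever its size.

### B. Control Scheme Design

Let $J$ be the $n\times n$ upper shift matrix, let $b=(0,\dots,0,1)^\top$, and put
$$W=\int_0^1(1-s)\,e^{-Js}bb^\top e^{-J^\top s}\,ds,\qquad P=W^{-1},\qquad D=\operatorname{diag}(\nu_i).$$
These matrices act blockwise on $(\mathbb R^m)^n$. Set $V(0)=0$. For $z\ne0$, let $V(z)$ be the positive root of
$$\xi^\top P\xi=1/P_{nn},\qquad \xi_i=z_i/(\delta V^{\nu_i}),\tag{6}$$
which is unique by Lemma 2. Define
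$$\alpha(z)=-\tfrac12(P\xi)_n,\qquad q(z)=\frac{2(P\xi)_n}{\xi^\top(PD+DP)\xi}.$$

*Unknown directions.* Let $v_0,\dots,v_{N-1}$ be the $N=2^p$ vertices of $U$. Let $\Gamma:\mathbb R\to U$ be Lipschitz and $1$-periodic, with $\Gamma(\theta)=v_k$ for $|\theta-k/N|\le1/(4N)$. With $\ell(s)=\ln s+s/T_g$ and $\hat V=\max\{V(\hat z),\rho^{1/n}\}$, apply
$$u=\Gamma\big(K(\ell(\hat V)+\varphi)\big),\qquad \dot\varphi=\tfrac14\ell'(\hat V),\qquad\varphi(0)=0.\tag{7}$$
The gain $K=C/\delta^2$ is fixed in Lemma 4. Only $\varphi$ modulo $1/K$ needs to be stored.

*Known directions.* Apply
$$u=-\chi\big(V(\hat z)/\rho^{1/n}\big)\operatorname{sat}\big(4p\,\delta^{-1}G_0^\top q(\hat z)\big),\tag{8}$$
with $u=0$ at $\hat z=0$.

Both laws are locally Lipschitz in the controller state and take values in $U$.

## IV. Stability Analysis

Put $\tau_0=\|z(0)\|_h+\rho(0)^{1/n}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Apply (4)–(5), together with (7) in case (a) or (8) in case (b). The gains can be chosen from $n$ and $\delta$ alone so that the following holds, with $A=C\Lambda^n$ and*
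$$\text{(a)}\quad B=\frac{C\,2^p}{\delta},\ \ \Lambda=\frac{C\,2^p}{\delta^3};\qquad\qquad\text{(b)}\quad B=\frac C\delta,\ \ \Lambda=\frac C{\delta^2}.$$
*The solution exists for all $t\ge0$. Let $\psi>0$ be continuous, and suppose that $\eta=\psi^{1/n}$ satisfies*
$$\Lambda\eta\le T_g,\qquad \eta(s)\le\eta(t)+\frac{t-s}{40\Lambda}\quad(s\le t).\tag{9}$$
*Then, for all $T\ge0$,*
$$\big|\{|e|>A\psi\}\big|_T\le B\Big(|E_\psi|_T+\tau_0\,\mathbf 1_{\{\eta(0)<\tau_0\}}\Big).\tag{10}$$
*If moreover $\psi$ is constant and $|E_\psi|_I\le b_*+|I|/B$ for some $b_*$ and all intervals $I$, then $z$, $\hat z$ and $\sigma$ are bounded.*

*Proof:* There are four stages. We estimate the filter error, differentiate $V$, show that $V$ decreases on average, and count the time. Recall that a maximum of finitely many absolutely continuous functions has, almost everywhere, the derivative of any branch that attains it.

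**Stage I: the filter.** The closed loop has a unique maximal solution. Since $-\sigma/\rho^{1/n}\le\dot\sigma\le\mu$, the signal $\sigma$ stays positive and finite. Since $|j_i|\le\sigma^{n-i}$ and $|\dot z_n|\le1$, no state escapes in finite time. Let $\tilde z=z-\hat z$.

**Lemma 1.** *There are $l_i,\mu,C_1$, depending only on $n$, and a locally absolutely continuous function $\Psi(t)$ such that*
$$c(\|\tilde z\|_h+\sigma)\le\Psi\le C_1(\|\tilde z\|_h+\sigma),\qquad|\dot\Psi|\le C,$$
*and $\dot\Psi\le-1$ at almost every time at which $\Psi\ge C_1\max\{|e_r|,\rho\}^{1/n}$.*

*Proof:* Write $l_i=k_1\cdots k_i$ with $k_i\ge2$, and $l_0=1$. Set $a_i=\tilde z_i/l_{i-1}$ and $a_{n+1}=\dot z_n/l_n$. Then
$$\dot a_i=k_i(a_{i+1}-j_i),\qquad|a_{n+1}|\le\tfrac12,\qquad\varepsilon=a_1+e_r .$$
Define $s_i=a_i-\lceil a_{i+1}\rfloor^{\nu_i/\nu_{i+1}}$ for $i<n$, and $s_n=a_n$. These are $C^1$ functions of $a$. For weights $b_i\in(0,1]$, let
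$$H=\max_i(|s_i|/b_i)^{1/\nu_i}.$$
By downward induction there is $R\ge1$, depending only on $n$, that bounds all $|a_i|$ and $|a_i-s_i|$ when $H=1$. Take
$$b_n=1,\qquad b_{i-1}=\Big(\frac{b_i}{16nR}\Big)^n,\qquad c_1=\frac{b_1}{12R}.$$
Once the $k_i$ are fixed, $H$ is comparable to $\|\tilde z\|_h$.

We claim that the $k_i$ can be chosen so that
$$\dot H\le-1\quad\text{if }\ |\varepsilon|\le\sigma^n\ \text{ and }\ \max\{|e_r|,\rho\}\le(c_1H)^n.\tag{11}$$
By homogeneity, assume $H=1$. We use two standard inequalities:
$$|\lceil a\rfloor^\gamma-\lceil a'\rfloor^\gamma|\le2|a-a'|^\gamma\qquad(0<\gamma\le1),$$
$$\langle a-a',\lceil a\rfloor^\gamma-\lceil a'\rfloor^\gamma\rangle\ge\frac{|a-a'|^2}{2R}\qquad(\tfrac12\le\gamma\le1,\ |a|,|a'|\le R).$$
For $k<n$ we have $a_{k+1}=\lceil a_k-s_k\rfloor^{\nu_{k+1}/\nu_k}$. Telescoping with the first inequality gives
$$\big|\lceil a_1\rfloor^{\kappa/n}-\lceil a_i\rfloor^{\kappa/\nu_i}\big|\le2\sum_{k<i}b_k^{1/n}\le\frac{b_i}{8R}\qquad(1\le\kappa\le\nu_i).\tag{12}$$

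Let branch $i$ attain the maximum, so that $|s_i|=b_i$. If $i<n$, then $j_i$ is within $3c_1\le b_i/(4R)$ of $\lceil a_1\rfloor^{\nu_{i+1}/n}$. By (12) with $\kappa=\nu_{i+1}$ and the second inequality,
$$\langle s_i/b_i,\ j_i-a_{i+1}\rangle\ge\frac{b_i}{2R}-\frac{b_i}{8R}-\frac{b_i}{4R}=\frac{b_i}{8R}.\tag{13}$$
If $i=n$, then (12) puts $\lceil\varepsilon\rfloor^{1/n}$ within $1/8+2c_1\le7/24$ of the unit vector $a_n$. Hence $|\varepsilon|>\rho$, $j_n=\varepsilon/|\varepsilon|$ and $\langle a_n,j_n\rangle\ge3/4$. So the lower bound in (13) holds again. In both cases
$$\frac{d}{dt}|s_i|\le-\frac{k_ib_i}{8R}+Ck_{i+1},\qquad k_{n+1}:=0,$$
where $C$ does not depend on the gains. Choose $k_n,\dots,k_1$, in this order, so that the right side is at most $-nb_i$. This proves (11).

Now set $R_1=4R$ and
$$\Psi=\max\{2R_1H-\sigma,\ \sigma\}.$$
Then $\Psi\ge\max\{R_1H,\sigma\}$, which gives the two-sided estimate. On the first branch $\sigma\le R_1H$, so $|j_i|\le(R_1H)^{n-i}$. Hence $|\dot H|\le C_0$ there, with $C_0$ independent of $\mu$. Take $\mu=2R_1C_0+2$ and $C_1\ge2R_1/c_1$. Then $|\dot\Psi|\le C$ on both branches.

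Suppose finally that $\Psi\ge C_1\max\{|e_r|,\rho\}^{1/n}$.

- On the first branch with $|\varepsilon|\le\sigma^n$, (11) gives $\dot\Psi\le-2R_1+1\le-1$.
- On the first branch with $|\varepsilon|>\sigma^n$, we have $\dot\Psi\le2R_1C_0+1-\mu=-1$.
- On the second branch, $|\varepsilon|\le RH^n+|e_r|\le\sigma^n/2$ and $\sigma^n\ge\rho$, so $\dot\Psi=\dot\sigma=-1$. ∎

**Stage II: the gauge.** From now on $V,q,\alpha$ without an argument are evaluated at $z(t)$.

**Lemma 2.** *The root in (6) is unique and smooth for $z\ne0$. Moreover $|\alpha|\le\frac12$, $|q|\le C$, $|z_i|\le C\delta V^{\nu_i}$ and $V\le C\|z\|_h/\delta$. Where $V>0$,*
$$\dot V=-1+\langle q,\ \dot z_n/\delta-\alpha\rangle,\qquad|\dot V|\le\frac C\delta,\qquad|\dot q|\le\frac C{\delta V}.\tag{14}$$
*If $\|\tilde z\|_h\le c\,\delta V$, then*
$$|V(\hat z)-V|\le\frac{C\|\tilde z\|_h}{\delta},\qquad|q(\hat z)-q|\le\frac{C\|\tilde z\|_h}{\delta V}.\tag{15}$$

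*Proof:* Let $W_0>0$ be the integral defining $W$ without the factor $1-s$. Integration by parts gives $JW+WJ^\top=bb^\top-W_0$. Entrywise integration gives $DW+WD=W_0$. Therefore
$$PD+DP>0,\qquad PJ+J^\top P=Pbb^\top P-(PD+DP).$$
The first relation makes the left side of (6) strictly decreasing in $V$, from $\infty$ to $0$, with nonzero derivative. This gives uniqueness and smoothness. The Cauchy–Schwarz inequality gives $|(P\xi)_n|\le1$, and the other size bounds follow from $c\le|\xi|\le C$.

Along (2),
$$V\dot\xi=J\xi+b\,\dot z_n/\delta-\dot VD\xi .$$
Inserting this in $\xi^\top P\dot\xi=0$ yields the identity in (14). It follows that $|\dot V|\le C/\delta$ and $|\dot\xi|\le C/(\delta V)$, which bounds $\dot q$.

For (15), note that $|\tilde z_i|/(\delta V^{\nu_i})\le\|\tilde z\|_h/(\delta V)$. In the coordinates $\xi$, the gauge and $q$ are Lipschitz near the ellipsoid (6). Their constants depend only on $n$, by implicit differentiation. Homogeneity gives (15). ∎

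**Stage III: descent.** The next lemma says that the phase can pass a good vertex only during exceptional times.

**Lemma 3.** *Let $Y$ be absolutely continuous on $I=[t_0,t_1]$ with $\dot Y\le S$, where $S\ge0$. Let $v$ be a vertex. Suppose that at almost every $t\in I\setminus E$ we have $u=\Gamma(\theta)$ with $|\theta-Y|\le1/(8N)$, and that $\dot Y\le0$ at those of these times at which $u=v$. Then*
$$Y(t_1)-Y(t_0)\le1+4NS\,|E|_I .$$

*Proof:* Let $v=v_k$, and let $\mathcal J$ be the set of reals within $1/(8N)$ of $k/N+\mathbb Z$. Outside $E$, $Y\in\mathcal J$ forces $u=v$. Hence
$$\int_{Y(t_0)}^{Y(t_1)}\mathbf 1_{\mathcal J}(s)\,ds=\int_I\mathbf 1_{\mathcal J}(Y)\,\dot Y\,dt\le S|E|_I .$$
If $Y(t_1)\ge Y(t_0)$, the left side is at least $(Y(t_1)-Y(t_0)-1)/(4N)$. Otherwise there is nothing to prove. ∎

**Lemma 4.** *Let $E'$ be a measurable set containing $\{\Psi>2C_1\eta\}$. Let $I=[t_0,t_1]$ be an interval on which $V\ge\Lambda\eta$ and $\Lambda\eta\le T_g$. Suppose that, almost everywhere on $I\setminus E'$, $r$ has margin, $\rho\le\psi$, and $u$ is given by (7) or (8), according to the case. Then*
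$$\tfrac34V(t_1)\le V(t_0)-\frac{t_1-t_0}{20}+B_0|E'|_I,\tag{16}$$
*where $B_0=CN/\delta$ in case (a) and $B_0=C/\delta$ in case (b).*

*Proof of case (b):* Outside $E'$, (15) gives $V(\hat z)\ge V/2\ge\rho^{1/n}$. It also gives $|\hat q-q|\le C/(\delta\Lambda)$, where $\hat q=q(\hat z)$. Assumption 1 implies $\gamma_j\le1$, and $s\operatorname{sat}(ks)\ge|s|-1/k$ for $k>0$. Thus (8) minimizes $\langle\hat q,Gv\rangle$ over $U$ to within $\delta/4$. The margin then gives
$$\langle\hat q,\dot z_n/\delta-\alpha\rangle\le-|\hat q|+\tfrac14+\tfrac12|\hat q|\le\tfrac14 .$$
By (14), $\dot V\le-\frac34+C/(\delta^2\Lambda)\le-\frac12$ outside $E'$. On $E'$ we have $\dot V\le C/\delta$. Integration gives (16).

*Proof of case (a):* We choose small constants $c'$ and $c_0$, then $K$, then $\Lambda$. Cut $I$ into consecutive blocks. A block starting at $s$ has length
$$h=c_0\delta^2/L,\qquad L=\ell'(V(s))=1/V(s)+1/T_g,$$
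except that the last block may be shorter. There are finitely many blocks, and $h\le c_0\delta^2\min\{V(s),T_g\}$. By (14), $V$ stays within $V(s)/10$ of $V(s)$ on the block. We show that on each block $I'$ the increment of $V$ satisfies
$$\Delta V\le\frac h{20}-\frac{|I'|}{10}+\frac{CN}{\delta}|E'|_{I'}.\tag{17}$$

Suppose first that $\Psi>c'\delta V(s)$ somewhere on $I'$. Since $|\dot\Psi|\le C$, for small $c_0$ we have $\Psi>c'\delta V(s)/2>2C_1\eta$ on all of $I'$. So $I'\subset E'$, and (17) follows from $\dot V\le C/\delta$.

Otherwise $\Psi\le c'\delta V(s)$ throughout $I'$. For small $c'$, (15) gives $|V(\hat z)-V|\le V(s)/10$. Hence $0\le\dot\varphi\le L/3$ on $I'$. Outside $E'$ we also have $\hat V=V(\hat z)$ and $\dot\varphi\ge L/5$. Put
$$K=\frac{40}{c_0\delta^2},\qquad Y=K(\ell(V)+\varphi).$$
Then $\dot Y\le CKL/\delta$. Since $L\eta\le3/\Lambda$, outside $E'$ the argument of $\Gamma$ in (7) differs from $Y$ by at most
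$$\frac{CKL\eta}{\delta}\le\frac{CK}{\delta\Lambda}\le\frac1{8N}.$$
The last inequality is what requires $\Lambda=CN/\delta^3$.

Let the vertex $v$ minimize $\langle q(s),G(s)v\rangle$ over $U$. Take $t\in I'\setminus E'$ with $u(t)=v$. By the margin, some $v'\in U$ satisfies $\langle q(s),G(t)v'+w(t)\rangle=-\delta|q(s)|$. Assumption 2(a) and the choice of $v$ give $\langle q(s),G(t)(v-v')\rangle\le\delta|q(s)|/2$. Since $|\alpha|\le1/2$, we obtain
$$\langle q(s),\ \dot z_n(t)/\delta-\alpha(t)\rangle\le0 .$$
By (14), $\dot V\le-1+Ch/(\delta^2V(s))\le-\frac12$. Hence $\dot Y\le KL(-\frac5{11}+\frac13)<0$.

Lemma 3 now applies and gives
$$\Delta\ell(V)\le\frac1K-\frac L5\big(|I'|-|E'|_{I'}\big)+\frac{CNL}{\delta}|E'|_{I'} .$$
By the mean value theorem, $\Delta\ell(V)=\tilde L\,\Delta V$ with $L/2\le\tilde L\le2L$. Since $2/(KL)=h/20$, this proves (17).

Finally, sum (17) over the blocks. On a full block $h=|I'|$. On the last block $h/20\le V(t_1)/4$. This gives (16). ∎

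**Stage IV: counting time.**

**Lemma 5.** *Let $X\ge0$ and $\beta>0$ be continuous, with $\beta(s)\le\beta(t)+(t-s)/40$ for $s\le t$. Suppose that*
$$\tfrac34X(t_1)\le X(t_0)-\frac{t_1-t_0}{20}+B_1|E|_{[t_0,t_1]}$$
*whenever $X\ge\beta$ on $[t_0,t_1]$. Then*
$$|\{X>2\beta\}|_T\le40B_1|E|_T+20X(0)\mathbf 1_{\{X(0)>\beta(0)\}} .$$

*Proof:* Take a component of $\{t\le T:X>\beta\}$ with left end $t_0$. Let $t_1$ be any point of it with $X(t_1)>2\beta(t_1)$. If $X(t_0)=\beta(t_0)$, then $X(t_0)\le X(t_1)/2+(t_1-t_0)/40$, and so
$$t_1-t_0\le40B_1|E|_{[t_0,t_1]} .$$
Otherwise $t_0=0$ and $X(0)>\beta(0)$, and then $t_1\le20X(0)+20B_1|E|_{[0,t_1]}$. Take the supremum over $t_1$ and sum over the disjoint components. ∎

We may assume $\Lambda\ge C_1$. By Lemma 1, Lemma 5 applies to $X=\Psi$, $\beta=C_1\eta$ and $E=E_\psi$, with $B_1=C$. For $E'=E_\psi\cup\{\Psi>2C_1\eta\}$ it gives
$$|E'|_T\le C|E_\psi|_T+C\tau_0\mathbf 1_{\{\eta(0)<\tau_0\}} .\tag{18}$$
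By Lemma 4, it applies again to $X=V$, $\beta=\Lambda\eta$ and $E=E'$. Since $V(z(0))\le C\tau_0/\delta\le\Lambda\tau_0$, we get
$$|\{V>2\Lambda\eta\}|_T\le40B_0|E'|_T+\frac{C\tau_0}{\delta}\mathbf 1_{\{\eta(0)<\tau_0\}} .$$
If $t\notin E_\psi$ and $V\le2\Lambda\eta$, then $|e|\le C\delta(2\Lambda)^n\psi+\psi\le A\psi$. This proves (10).

For the last assertion, integrate Lemma 1 from the last time at which $\Psi\le C_1\eta$, or from $0$. For large enough $B$ this gives $\Psi\le C(\eta+\tau_0+b_*)$. Lemma 5, started at the left end of an arbitrary interval $I$, then gives
$$|E'|_I\le C|I|/B+C(\eta+\tau_0+b_*).$$
Enlarge $B$ so that $CB_0/B\le1/20$. Then (16), applied from the last time at which $V\le\Lambda\eta$, or from $0$, bounds $V$. Hence $z$, $\hat z$ and $\sigma$ are bounded. ∎

**Corollary 1.** *In Theorem 1, let $T_g=\infty$ and let $r$ have margin at all times. For every nondecreasing left-continuous $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$,*
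$$\int_0^T\Phi(|e|/A)\,dt\le B\int_0^T\Phi(\max\{|e_r|,\rho\})\,dt+B\tau_0\Phi(\tau_0^n).$$

*Proof:* Every constant $\psi=\lambda>0$ satisfies (9), and (10) is trivial for $\lambda=0$ because $\rho>0$. Integrate (10) against the Stieltjes measure $d\Phi(\lambda)$. ∎

*Remark 3:* The controller does not depend on $\Phi$. Taking $\Phi(s)=s^k$ covers the integrated absolute and squared errors and, as $k\to\infty$, the peak error. Each criterion may be compared with its own best comparison motion.

We turn to BIBS plants, the setting of [1]. Their drift can overpower the actuator away from $r$, so margin along $r$ need not give margin along the closed loop. Write (1) as $\dot x=F(x,t,\operatorname{sat}(u))$.

*Assumption 3:* There are a known $M\ge1$, a set $\mathcal X\subset M\mathbb B$ that is forward invariant under all inputs, and an unknown symmetric matrix $S$ with $I\le S\le MI$. For all $x,x'\in\mathcal X$, $v\in U$ and $t,s\ge0$,
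$$|f(x,t)+g(x,t)v|\le\tfrac12,\qquad|F(x,t,v)-F(x',t,v)|\le M|x-x'|,$$
$$|(g(x,t)-g(x',s))v|\le M(|x-x'|+|t-s|),$$
$$2(x-x')^\top S\big(F(x,t,v)-F(x',t,v)\big)\le-|x-x'|^2/M .$$

The last line is Demidovich's contraction condition [19]. After rescaling, Assumption 3 holds for every exponentially stable linear time-invariant plant (1) with a bounded additive disturbance. This includes coupled mass-spring-damper systems with arbitrarily small actuators.

**Theorem 2.** *Let Assumption 3 hold and let $\rho(0)\le1$. There are constants $A',B'$ depending only on $n,m,p,\delta,M$, and an error-feedback controller depending only on these numbers and $\rho$, with the following property. Let $x(0)\in\mathcal X$. Let $r$ be the response, with state $x_r$ starting in $\mathcal X$, to any input $u_r(t)\in U$. For $\lambda>0$ put*
$$E=\{t:\ \max\{|e_r|,\rho\}>\lambda\ \text{ or }\ g(x_r,t)u_r+2\delta\mathbb B\not\subset g(x_r,t)U\}.$$
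*Then, for all $\lambda>0$ and $T\ge0$,*
$$|\{|e|>A'\lambda\}|_T\le B'(|E|_T+1).$$
*If $y_d$ and $\rho$ are bounded, so are $x$, $\hat z$ and $\sigma$.*

*Proof:* Constants $C'$ may depend on $n,m,p,\delta,M$. Assumption 1 holds. Since $|\dot x|\le M+1$, Assumption 2(a) holds with $T_g=\delta/(4M(M+2))$.

If $|z|\le\delta/M$, the convex set $GU+w$ is within Hausdorff distance $\delta$ of $g(x_r,t)(U-u_r)$. Comparing support functions shows that $r$ then has margin at every $t\notin E$.

*Design.* Choose positive $V_2$, $\varrho$ and $V_1$, in this order, so that
$$\{V\le2V_2\}\subset\tfrac\delta M\mathbb B,\qquad2M\varrho\,\mathbb B\subset\{V\le V_2\},\qquad\{V\le3V_1\}\subset\{|z|<\varrho\}.$$
In particular $V_1\le V_2$ and $\varrho\le1$. Put
$$\beta=\frac{\varrho^2}{8M},\qquad T_0=\max\Big\{40V_2,\ \frac{2(4M^3+3)}{\beta}\Big\}.$$
Let $S_1,\dots,S_Q$ be a $1/(4M^2)$-net, in operator norm, of the symmetric matrices between $I$ and $MI$.

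Run (4), (5) and the equation for $\varphi$ at all times, and write $u_{\rm loc}$ for the input (7). Divide time into periods of length $T_1=2QT_0$, each made of $2Q$ slots of length $T_0$. In even slots apply $u_{\rm loc}$. In slot $2j-1$ apply
$$u=(1-\omega)\,u_{\rm loc}+\omega\,\Gamma\big(K'(\hat z^\top S_j\hat z+\beta t)\big),\qquad\omega=\chi\big(V(\hat z)/(2V_1)\big),$$
with $K'$ fixed in Step 1.

Let $\lambda_0$ and $b_0$ be small constants, specified below. If $\lambda>\lambda_0$, then $|e|\le\lambda+2M\le(1+2M/\lambda_0)\lambda$ outside $E$, and the claim follows. So let $\lambda\le\lambda_0$, $\eta=\lambda^{1/n}$ and $E'=E\cup\{\Psi>2C_1\eta\}$. As in (18), $|E'|_T\le C'(|E|_T+1)$. Call a period *clean* if $E'$ occupies at most $b_0$ of it. We require
$$B_0b_0\le V_1/16,\qquad\Lambda\lambda_0^{1/n}\le\min\{V_1/16,\,T_g\}.$$

*Step 1: approach.* Fix $j$ with $\|S_j-S\|\le1/(4M^2)$, and consider slot $2j-1$ of a clean period. For $Z=z^\top S_jz$,
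$$\dot Z\le-\frac{|z|^2}{2M}+2\big\langle(S_jz)_n,\ g(x_r,t)(u-u_r)\big\rangle .$$
Take a subinterval $[t_0,t_1]$ on which $|z|\ge\varrho$, and cut it into blocks of length $h\le1$. In each block, let $v$ be the vertex that minimizes $\langle(S_jz)_n,g(x_r,t)v\rangle$ at the start of the block. Both $z$ and $g(x_r(t),t)$ are Lipschitz in time. So $u=v$ implies
$$\dot Z\le-4\beta+C'h\le-2\beta,$$
once $h$ is fixed small enough. Set $K'=2/(\beta h)$.

For small $\lambda_0$, outside $E'$ we have $\omega=1$ and $K'|\hat z^\top S_j\hat z-Z|\le1/(8N)$. Apply Lemma 3 to $Y=K'(Z+\beta t)$ and sum over the blocks:
$$Z(t_1)\le Z(t_0)+\varrho^2-\tfrac12\beta(t_1-t_0)+C'|E'|_{[t_0,t_1]} .\tag{19}$$
Require $C'b_0\le\varrho^2$. Since $0\le Z\le4M^3$, the choice of $T_0$ forces $|z|<\varrho$ at some time in the slot. If $|z|\ge\varrho$ at the end of the slot, apply (19) from the last time at which $|z|=\varrho$. In either case the slot ends with $|z|^2\le3M\varrho^2$, and hence with $V\le V_2$.

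*Step 2: capture.* In slot $2j$, Lemma 4 is available as long as $V\le2V_2$. It gives $V\le\frac43(V_2+V_1/16)<2V_2$, so it is available throughout the slot. Since $T_0/20\ge2V_2$, (16) forces $V\le\Lambda\eta$ at some time $t_c$ in this slot.

*Step 3: retention.* Consider the stretch from $t_c$ to the end of the current run of clean periods. Every subinterval $I$ satisfies $|E'|_I\le b_0(2+|I|/T_1)$, and $B_0b_0/T_1\le1/20$. Suppose that $\Lambda\eta\le V\le V_1/2$ at a time outside $E'$. Then $V(\hat z)\le2V\le V_1$, so $u=u_{\rm loc}$ in every slot. Lemma 4, applied from the last time at which $V=\Lambda\eta$, gives
$$V\le\tfrac43\cdot\tfrac3{16}V_1=V_1/4 .$$
By continuity, $V$ never reaches $V_1/2$ on the stretch. Lemma 5 then bounds the measure of $\{V>2\Lambda\eta\}$ in the stretch by $40B_0$ times the measure of $E'$ in it.

Every time in $[0,T]$ outside these stretches lies in a period that is not clean, in the first period of a clean run, or in the last incomplete period. These have total length at most $T_1(2|E'|_T/b_0+2)$. Since $|e|\le A\lambda$ when $t\notin E$ and $V\le2\Lambda\eta$, the estimate follows.

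Finally, $x$ stays in $\mathcal X$. If $y_d$ and $\rho$ are bounded, Lemma 1 with $r=y$ bounds $\Psi$, and hence $\hat z$ and $\sigma$. ∎

## V. Lower Bounds

In this section a *controller* is any deterministic causal map from the histories of $x$ and $y_d$ to $u$, for which the closed loop has a unique global solution. It may therefore use more information than (4)–(8). It has *time factor* $B$ on a family of plants if, for some $\lambda,A>0$ and some finite $D_0$,
$$|\{|e|>A\lambda\}|_T\le B\,|\{|e_r|>\lambda\}|_T+D_0 .\tag{20}$$
This is required for all plants in the family, all $y_d$, all $T$, and all responses $r$ that keep margin $\delta$ along their own trajectory. Both $y$ and $r$ start from the zero state.

Consider the scalar family
$$y^{(n)}=d(t)+g\operatorname{sat}(u),\qquad g=\frac{(s_1,\dots,s_p)}{2p},\quad s_j=\pm1,\quad|d|\le\tfrac12 .\tag{21}$$
Here margin means $|gu_r|\le\frac12-\delta$. Theorem 1 with $\rho\equiv\lambda$ gives time factor $C2^p/\delta$ on this family, and $C/\delta$ if the signs are known.

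**Theorem 3.**

1. *If $\delta\le1/4$, every time factor for (21) satisfies $B\ge1/(8\delta)$, even if the signs are known and $d=0$.*
2. *If $\delta\le1/(8p)$, every time factor on the whole family (21) satisfies $B\ge c\,2^p/(p\delta)$.*
3. *For the BIBS plant $\dot y=y-y^3+\frac14\operatorname{sat}(u)$ and $\delta\le1/8$, no controller satisfies (20) with $A\lambda\le1/2$ and finite $B$, even if it knows the plant.*

*Proof:* We use the following fact. If $Z^{(n-1)}\ge a>0$ on an interval, then the measure $\omega$ of $\{|Z|\le A\lambda\}$ in it tends to zero as $a\to\infty$, uniformly in the interval. This is clear for $n=1$. For $n\ge2$, the set contains $n$ points spaced at least $\omega/n$ apart. Their divided difference gives $a/(n-1)!\le nA\lambda(n/\omega)^{n-1}$.

*Part 1.* Let $y_d=0$ on $[0,T]$. Suppose that the controller produces $y^{(n-1)}(T)\le0$; the other case is symmetric. Take $r=(\frac12-\delta)t^n/n!$, and set $y_d=r$ after $T$. The benchmark violates its band for time at most $T$.

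For $Z=r-y$ we have $Z^{(n-1)}(T)\ge T/4$ and $Z^{(n)}\ge-\delta$. So $Z^{(n-1)}\ge T/8$ for a further time $T/(8\delta)$. Then (20) gives $T/(8\delta)-o(1)\le BT+D_0$. Let $T\to\infty$.

*Part 2.* By Part 1 we may assume that $p$ exceeds a constant depending on $n$. On $[0,T]$ take $y_d=t^n/(8p\,n!)$. Let $u^0(t)\in U$ be the saturated input that the controller produces when it observes this reference and $x\equiv0$.

For a given $v\in U$, at most two sign vectors $s$ satisfy $|s^\top v|>p-1$. Averaging over $s$, we find a sign vector for which
$$E_0=\Big\{t\le T:\ |gu^0(t)|>\tfrac12-\tfrac1{2p}\Big\}$$
has measure at most $2^{1-p}T$. Choose this plant, with $d=-gu^0$ on $[0,T]$ and $d=0$ afterwards. By uniqueness, the closed loop has $x\equiv0$ on $[0,T]$.

We now construct $r$. On $[0,T]$,
$$e_r^{(n)}=gu_r-gu^0-\frac1{8p},$$
and $gu_r$ may take any value of modulus at most $\frac12-\delta$. Outside $E_0$, every value of $e_r^{(n)}$ in $[-\frac1{4p},\frac1{4p}]$ is therefore available. On $E_0$, at least one such value is available.

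Let $V$ and $\alpha$ be as in Lemma 2 with $\delta$ replaced by $1/(4p)$, evaluated at $(e_r,\dots,e_r^{(n-1)})$. Fix $\epsilon\in(0,1]$ so small that $V\le\epsilon$ implies $|e_r|\le\lambda$. Outside $E_0$ choose
$$e_r^{(n)}=\frac{\chi(V/\epsilon)\,\alpha}{4p},$$
and on $E_0$ choose the available value nearest to zero. Where $V>\epsilon$, (14) gives $\dot V=-1$ outside $E_0$ and $\dot V\le C$ on $E_0$. Integrating $(V-\epsilon)_+$ yields
$$|\{|e_r|>\lambda\}|_T\le C2^{-p}T,\qquad|e_r^{(n-1)}(T)|\le\frac{C(1+2^{-p}T)}{p}\le\frac T{16p},$$
for large $p$ and $T$. Hence $r^{(n-1)}(T)\ge T/(16p)$, while $x(T)=0$.

After $T$, take $gu_r=\frac12-\delta$ and $y_d=r$. As in Part 1, $(r-y)^{(n-1)}\ge T/(32p)$ for a further time $T/(32p\delta)$. Thus
$$\frac T{32p\delta}-o(1)\le BC2^{-p}T+D_0 ,$$
and $T\to\infty$ gives the claim.

*Part 3.* The inputs $u_r=\pm\frac12$ on $[0,1]$ and $u_r=0$ afterwards have margin $1/8$ and produce $r\to\pm1$. For $y_d\equiv1$, the first of them has finite violation time. So (20) forces $y(T)\ge1/2$ at some time $T$. Now let $y_d=-1$ after $T$. The second input again has finite violation time. But $\{y\ge1/2\}$ is invariant under every input, because $\dot y\ge\frac38-\frac14$ at $y=\frac12$. The controller therefore violates the constraint forever. ∎

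## VI. Conclusion

Under Assumptions 1 and 2, one model-free controller bounds the time spent outside every envelope allowed by (9), widened by a fixed factor, by a multiple of the benchmark's failure time. For small margins and deterministic control, this multiple has the optimal order $1/\delta$ when the actuator directions are known. It is optimal up to a factor $p$ when they are unknown. For contracting plants, a global bound holds with the margin measured along the benchmark alone, and contraction cannot be replaced by BIBS stability.

The widening $A$ and the constants of Theorem 2 are large and have not been optimized. The search law (7) can vary quickly, and actuator rate limits are not treated. It remains open whether the factor $p$ can be removed, and whether randomization avoids the factor $2^p$.
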